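# Limits of Convexification for Safe Screening in Logistic Regression with $\ell_0$–$\ell_2$ Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe screening rules for $\ell_0$–$\ell_2$ logistic regression rest on a conic relaxation that convexifies the ridge term and leaves the loss unchanged. For least squares, much stronger relaxations come from splitting the whole objective into simple convex terms and convexifying each one. We determine how much this approach can gain for the logistic loss. On dense data with $n$ features, terms in $r$ variables strengthen the perspective correction by a factor of at most $(n-1)/(n-r)$, and we find the exact best factor for every row density. Big-$M$ bounds raise the possible gain only to order $n^{-1/2}+((r-1)/n)^{1/3}$. Rank-one terms gain nothing once some indicator equals one, whereas rank-two terms can approach the largest factor possible. On Gaussian data in a proportional regime, it follows that even terms in linearly many variables screen no feature and leave branch-and-bound exponential. All results are unconditional.

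## 1. Introduction

Sparse logistic regression fits a linear classifier that uses few of the available features. Let $A\in\mathbb R^{m\times n}$ have rows $A_i$ and columns $A^j$, and let $y\in\{-1,1\}^m$. Write

$$\ell(u)=\log(1+e^{-u}),\qquad \mathcal L(x)=\frac1m\sum_{i=1}^m\ell(y_iA_ix),\qquad F(x)=\mathcal L(x)+\frac1\gamma\|x\|_2^2 .$$

The two standard models are

$$\eta_R=\min_x\ F(x)+\mu\|x\|_0\quad\text{(REG)},\qquad\qquad \eta_C=\min_{\|x\|_0\le k}F(x)\quad\text{(CARD)}.$$

A safe screening rule discards features that provably occur in no optimal solution. Atamtürk and Gómez (2020) derive such rules for least squares from the perspective relaxation of the ridge term, and Deza and Atamtürk (2022) extend them to (REG) and (CARD). Recent exact solvers for sparse generalized linear models use the same relaxation (Liu et al., 2026; Liu and Lodi, 2026).

For least squares, this relaxation is the first step of a hierarchy. One splits the objective into convex terms and replaces each by its convex envelope with indicators. Terms in one variable give the optimal perspective relaxation (Frangioni and Gentile, 2007; Zheng et al., 2014; Dong et al., 2015), and Hou et al. (2026) fix variables with a relaxation that is equivalent to it for sparse ridge regression. Later steps use terms in two variables (Frangioni et al., 2020; Han et al., 2023) or terms of rank one (Atamtürk and Gómez, 2019). Envelopes are also known for nonquadratic terms of rank one, including a single logistic term (Wei et al., 2022; Shafiee and Kılınç-Karzan, 2024), and for terms of low rank (Han and Gómez, 2021).

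We ask how far this hierarchy can improve the results of Deza and Atamtürk. Since $\mathcal L$ grows linearly, it is clear that no convex quadratic can be split from it. That does not settle the question, because nonquadratic terms can extract curvature from the loss, as our constructions show. We know of no earlier bound that covers arbitrary convex terms.

We measure a relaxation by the *multiplier* it puts on the perspective correction (Section 2). The conic relaxation has multiplier $1$, and on normalized data no relaxation exceeds $\kappa:=1+\gamma/8$. For normalized data without zero entries, the limits are as follows.

| Terms | Domain | Best multiplier |
|---|---|---|
| one variable | $\mathbb R^n$ | $1$ |
| $r$ variables | $\mathbb R^n$ | $\min\{\kappa,\ (n-1)/(n-r)\}$ |
| $r$ variables, $\pm1$ data | $[-M,M]^n$ | $1+\Theta\big(n^{-1/2}+((r-1)/n)^{1/3}\big)$ |
| rank one, any support | $\mathbb R^n$ | $1$ wherever some indicator equals one |
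| rank two, any support | $\mathbb R^n$ | $\kappa$ |

By comparison, on an orthogonal design the least squares objective is separable, so terms in one variable already give its convex envelope.

**Outline** Section 2 defines the relaxations. Section 3 states the limits and derives them, together with the matching constructions. Section 4 gives the consequences for screening and branch-and-bound, and Section 5 concludes.

## 2. Reformulations by Decomposition

Let $D=[-M,M]^n$, where $M=\infty$ means $D=\mathbb R^n$. All relaxations are defined on

$$\mathcal P=\{(x,z):\ z\in[0,1]^n,\ |x_j|\le Mz_j\ \text{for all } j\},$$

with $x_j=0$ whenever $z_j=0$. Define the *perspective correction* $V$ and the functions $\Phi_\rho$ by

$$V(x,z)=\sum_{j:\,z_j>0}x_j^2\Big(\frac1{z_j}-1\Big),\qquad \Phi_\rho(x,z)=F(x)+\frac\rho\gamma V(x,z).$$

Then $\Phi_1=\mathcal L(x)+\frac1\gamma\sum_j x_j^2/z_j$ is the objective of the conic relaxation of Deza and Atamtürk.

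The convex envelope with indicators of a convex function $g:D\to\mathbb R$ is

$$\hat g(x,z)=\inf\ \mathbb E\,g(X).$$

The infimum is over finitely supported random pairs $(X,Z)\in D\times\{0,1\}^n$ with mean $(x,z)$ such that $X_j=0$ whenever $Z_j=0$.

A *decomposition* is an identity $F=h+\sum_t g_t$ on $D$, in which the remainder $h$ and the finitely many terms $g_t$ are convex. Its relaxation has the objective

$$\Psi(x,z)=h(x)+\sum_t\hat g_t(x,z).$$

For (REG) one adds $\mu\|z\|_1$, and for (CARD) one imposes $\|z\|_1\le k$. Let $T_t$ be the set of coordinates on which $g_t$ depends. The decomposition has *order* $r$ if $|T_t|\le r$ for all $t$. A term has *rank* at most $q$ if it is a function of $q$ linear forms in $x$.

The terms may be nonsmooth, may depend on the data in any way, and need not be efficiently computable. Our upper bounds on $\Psi$ are pointwise. Hence they also cover closures of the envelopes, weaker formulations of them, and the supremum over all decompositions.

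We call $A$ *normalized* if $\|A^j\|_2^2\le m$ for all $j$. We use that $\ell''$ is even, decreases from $1/4$ to $0$ on $[0,\infty)$, and has integral $1$ over $\mathbb R$.

## 3. Limits of Convexification

We state the three limits first and derive them afterwards. For $0\le s\le n-1$ and $1\le q\le n$, let

$$\pi_q(s)=\binom{n-q}{s}\Big/\binom{n-1}{s}.$$

This is the probability that two subsets of an $(n-1)$-set, of sizes $s$ and $q-1$, are disjoint when either one is chosen uniformly at random.

**Proposition 1 (Terms in Few Variables).** *Let $M=\infty$, and let $A$ be normalized with at least $d\ge1$ nonzero entries in each row. Every decomposition of order $r$ satisfies $\Psi\le\Phi_\rho$ on $\mathcal P$, where*

$$\rho=\min_{0\le s\le n-r}\ \frac{1+\frac\gamma8\,\pi_d(s)}{\pi_r(s)}. \tag{1}$$

*For all $n,d,r,\gamma$, no smaller constant has this property.*

If $r=1$ and $d\ge2$, the choice $s=n-1$ gives $\rho=1$. So the conic relaxation is already the optimal perspective relaxation, even when nonquadratic terms are allowed. If $d=n>r$, then $\rho=\min\{\kappa,(n-1)/(n-r)\}$. In that case, reaching $\kappa$ requires terms in at least $1+(n-1)\gamma/(8+\gamma)$ variables.

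**Proposition 2 (Big-$M$ Bounds).** *Let $M<\infty$, and let $A$ be normalized with at least $d\ge1$ entries of absolute value at least $a>0$ in each row. Put*

$$\omega=\frac{\gamma}{\sqrt d}\Big(\frac1{4aM}+\frac18\Big),\qquad \xi=\big((r-1)\,\omega^2\big)^{1/3}.$$

*Every decomposition of order $1$ satisfies $\Psi\le\Phi_{1+\omega}$. If $r\ge2$ and $\xi<1$, every decomposition of order $r$ satisfies $\Psi\le\Phi_{(1+\xi)/(1-\xi)}$. For fixed $\gamma$ and $M$, the least multiplier valid for all $\pm1$ data and all decompositions of order $r$ is*

$$1+\Theta\Big(n^{-1/2}+\big((r-1)/n\big)^{1/3}\Big).$$

**Proposition 3 (Terms of Low Rank).** *Let $M=\infty$.*

*(a) Suppose that $A$ has no zero entry, and that each term has rank one or depends on at most $r\ge1$ coordinates. If $\|z\|_1>r$, then $\Psi(x,z)\le\Phi_\rho(x,z)$ for $\rho=\|z\|_1/(\|z\|_1-r)$.*

*(b) Suppose that $A$ has no zero entry and all terms have rank one. If some $z_l=1$, then $\Psi(x,z)\le\Phi_1(x,z)$.*

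*(c) Suppose that $A^\top A=mI$ and $0<\rho'<\kappa$. There are $\tau>0$ and a decomposition with terms of rank at most two such that $\Psi\ge\Phi_{\rho'}$ whenever $|x_j|\le\tau z_j$ for all $j$.*

### 3.1 Derivation of Proposition 1

Fix $(x,z)\in\mathcal P$. We use independent randomized rounding, as in Pilanci et al. (2015). Let the $Z_j$ be independent Bernoulli variables with means $z_j$. Put $X_j=x_jZ_j/z_j$ (zero if $z_j=0$) and $\Delta=X-x$. Then $\mathbb E\Delta=0$, and the variances $v_j=\mathbb E\Delta_j^2$ sum to $V$. By the definition of the envelope and Jensen's inequality,

$$\Psi(x,z)\le F(x)+\sum_tJ_t,\qquad J_t:=\mathbb E\,g_t(x+\Delta)-g_t(x)\ge0. \tag{2}$$

The idea is to move a few coordinates so far that the loss becomes flat. Most terms do not depend on those coordinates, so the ridge alone must account for their gaps $J_t$.

Let $U\subseteq[n]$, and let $x'\in D$ agree with $x$ outside $U$. Let $\Delta'$ be $\Delta$ with the coordinates in $U$ set to zero. Apply the map $f\mapsto\mathbb Ef(x'+\Delta')-f(x')$ to the decomposition. A term with $T_t\cap U=\emptyset$ gives exactly $J_t$, while $h$ and the other terms give nonnegative numbers. Taylor's formula for $F$ therefore yields

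$$\sum_{t:\,T_t\cap U=\emptyset}J_t\ \le\ \frac1\gamma\sum_{j\notin U}v_j+\frac1m\sum_i\mathbb E\Big[(A_i\Delta')^2\int_0^1(1-u)\,\ell''(A_ix'+uA_i\Delta')\,du\Big]. \tag{3}$$

With $U=\emptyset$, this shows that $\Psi\le\Phi_\kappa$ for every decomposition on normalized data.

For the matching constructions we need terms whose curvature turns off when other coordinates move. A *switch* is a function $x\mapsto\psi(Bx)$, where $B$ is a matrix and $\psi$ is a $C^2$ function with values in $[0,1]$. We require that $\psi$ has bounded first and second derivatives and equals $1$ near the origin.

**Lemma 1.** *For each $j\in[n]$, let $w_j$ be the average of finitely many switches $\psi_t(B_tx)$. Suppose that $c,\varepsilon,R>0$ satisfy*

$$\nabla^2F(x)\succeq\varepsilon I+2c\,\mathrm{Diag}\big(w_j(x)\,\mathbf 1\{|x_j|<R\}\big)\qquad\text{for all }x\in D. \tag{4}$$

*Then there are $\tau>0$ and a decomposition, with each term a function of one pair $(x_j,B_tx)$, such that:*

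*(i) $\Psi\ge F+cV$ whenever $|x_j|\le\tau z_j$ for all $j$;*

*(ii) if $\|A^\top y/m\|_\infty\le\beta\le4c\tau$, then $\Psi\ge\log2-\frac{\beta^2}{16c}\|z\|_1$ on $\mathcal P$.*

*The terms and $\tau$ depend only on the switches, $c,\varepsilon,R$ and $M$.*

*Proof.* We choose $\delta>0$ small, and then $\tau\in(0,M)$ small.

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Put $b(u)=u^2\chi(\Lambda^{-1}\log(|u|/\tau))$, with $b(0)=0$. Then $b''=2\chi+3\chi'/\Lambda+\chi''/\Lambda^2$. So we can fix $\Lambda$, independently of $\tau$, such that $-\delta\le cb''\le2c+\delta$. We have $b(u)=u^2$ for $|u|\le\tau$. As $\tau\to0$, the support of $b$ shrinks to the origin, $b=O(\tau^2)$ and $b'=O(\tau)$.

For each switch $t$ of $w_j$, define

$$g_{jt}(x)=\delta x_j^2+\delta\|B_tx\|_2^2+c\,b(x_j)\,\psi_t(B_tx).$$

As a function of the pair $(x_j,B_tx)$, this has Hessian at least $(\delta-O(\tau))I$, so it is convex. Let $G$ be the sum over $j$ of the average of $g_{jt}$ over $t$. Uniformly in $x$,

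$$\nabla^2G(x)=c\,\mathrm{Diag}\big(b''(x_j)w_j(x)\big)+O(\delta)+O_\delta(\tau).$$

By (4), $h=F-G$ is convex on $D$. This is our decomposition.

Let $q(u)=\delta u^2+cb(u)$. This function is even and convex, and it equals $(c+\delta)u^2$ on $[-\tau,\tau]$. For $\|x\|_\infty\le\tau$ and every $x'$,

$$g_{jt}(x')\ge q(x'_j)+\delta\|B_tx\|_2^2+2\delta\,(B_tx)^\top B_t(x'-x). \tag{5}$$

Indeed, the two sides differ by $\delta\|B_t(x'-x)\|_2^2-c\,b(x'_j)(1-\psi_t(B_tx'))$. Wherever $\psi_t(B_tx')<1$, the first part is bounded below independently of $\tau$, and the second is $O(\tau^2)$.

For any pair $(X,Z)$ in the definition of the envelope, Jensen's inequality conditional on $Z_j=1$ gives $\mathbb Eq(X_j)\ge z_jq(x_j/z_j)$. If $|x_j|\le\tau z_j$ for all $j$, taking expectations in (5) gives $\hat g_{jt}(x,z)\ge g_{jt}(x)+(c+\delta)v_j$. This proves (i).

For (ii), use (5) with base point $0$, and bound $h$ below by its tangent at $0$. We have $h(0)=\log 2$ and $\nabla h(0)=-A^\top y/(2m)$, so

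$$\Psi(x,z)\ge\log2+\|z\|_1\min_{u\ge0}\{q(u)-\beta u/2\}.$$

The minimum is attained at $u=\beta/(4(c+\delta))\le\tau$, and it equals $-\beta^2/(16(c+\delta))$. ∎

*Proof of Proposition 1.* Given $U$, choose a vector $e$ supported on $U$ such that $A_ie\ne0$ for every row whose support meets $U$. A generic choice works. Take $x'=x+Ne$ in (3) and let $N\to\infty$. Since $\Delta'$ takes finitely many values, the contributions of these rows tend to zero. Hence

$$\sum_{t:\,T_t\cap U=\emptyset}J_t\le\frac1\gamma\sum_{j\notin U}v_j+\frac1{8m}\sum_{i:\ \mathrm{supp}(A_i)\cap U=\emptyset}\ \sum_jA_{ij}^2v_j. \tag{6}$$

A uniformly random $s$-subset $U$ avoids a given $q$-set with probability $(1-s/n)\pi_q(s)$. Average (6) over $U$ and divide by $1-s/n$ to obtain

$$\pi_r(s)\sum_tJ_t\le\Big(\frac1\gamma+\frac{\pi_d(s)}8\Big)V.$$

With (2), this proves the upper bound.

For tightness, define the *test design*. Its rows are all vectors with exactly $d$ nonzero entries, each equal to $\pm\sqrt{n/d}$, and all rows are repeated equally often. It satisfies $A^\top A=mI$. The labels are arbitrary, since they do not affect $\nabla^2F$.

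Fix $0<\rho'<\rho$, and choose $R>0$ with $4\ell''(nR)\ge\rho'/\rho$. Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to $1$ near $0$ and to $0$ outside $(-R,R)$. Let $w_j(x)$ be the average of $\prod_{l\in T}\psi(x_l)$ over the $(r-1)$-subsets $T$ of $[n]\setminus\{j\}$.

Given $x$, let $U=\{l:|x_l|\ge R\}$ and $s=|U|$. Let $\Pi$ be the projection onto the coordinates outside $U$. Suppose that $s<n$. Then $w_j(x)\le\pi_r(s)$ for $j\notin U$. The rows that avoid $U$ satisfy $|A_ix|\le nR$, and their outer products sum to $m\pi_d(s)\Pi$. Thus

$$\nabla^2F(x)\succeq\frac2\gamma I+\frac{\rho'}{\rho}\cdot\frac{\pi_d(s)}4\,\Pi .$$

By (1), and because $\pi_r(s)=0$ for $s>n-r$,

$$\frac{2\rho'}\gamma\,\pi_r(s)\le\frac{\rho'}\rho\Big(\frac2\gamma+\frac{\pi_d(s)}4\Big).$$

So (4) holds with $c=\rho'/\gamma$ and $\varepsilon=\frac2\gamma(1-\rho'/\rho)$. It holds trivially when $s=n$. Lemma 1(i) now gives a decomposition of order $r$ with $\Psi\ge\Phi_{\rho'}$ at points where $V>0$. ∎

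### 3.2 Derivation of Proposition 2

Inside a box, no coordinate can go to infinity. We flatten the loss instead by giving many coordinates random signs.

We use the Littlewood–Offord bound of Erdős (1945). Consider a sum of $s$ independent uniform signs whose coefficients have absolute value at least $\alpha$. It lies in any given half-open interval of length $2\alpha$ with probability at most $2^{-s}\binom{s}{\lfloor s/2\rfloor}\le(s+1)^{-1/2}$.

*Proof of Proposition 2.* Put each coordinate in $U$ independently with probability $p\in(0,1)$. For $l\in U$, let $x'_l=\pm M$ with independent uniform signs. Let $s_i$ count the $l\in U$ with $|A_{il}|\ge a$.

Each superlevel set of $\ell''$ is an interval. An interval of length $\lambda$ is covered by at most $\lambda/(2aM)+1$ half-open intervals of length $2aM$. Integrating over the levels in $(0,1/4)$ gives, for every real $u$,

$$\mathbb E\big[\ell''(A_ix'+u)\mid U\big]\le\Big(\frac1{2aM}+\frac14\Big)\frac1{\sqrt{s_i+1}}.$$

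Given $j\notin U$, the count $s_i$ dominates a binomial variable with parameters $d-1$ and $p$. The conditional mean of $1/(s_i+1)$ is therefore at most $1/(pd)$, and that of its square root is at most $1/\sqrt{pd}$. Also, $\mathbb E[(A_i\Delta')^2\mid U]=\sum_{j\notin U}A_{ij}^2v_j$. Averaging (3) gives

$$(1-p)^r\sum_tJ_t\le(1-p)\Big(1+\frac\omega{\sqrt p}\Big)\frac V\gamma.$$

For $r=1$, let $p\to1$. For $r\ge2$, take $p=\xi/(r-1)$, so that $\omega/\sqrt p=\xi$ and $(1-p)^{r-1}\ge1-\xi$. This proves both inequalities. The upper bound for $\pm1$ data follows with $a=1$ and $d=n$, using $\Psi\le\Phi_\kappa$ when $\xi>1/2$.

For the lower bound, take the test design with $d=n$, and let $W\in\{-1,1\}^n$ be a uniformly random row. If $x\in D$ has at most $s$ nonzero entries, then

$$\Pr(|W^\top x|\le10M)\ge0.4/\sqrt{s+1}.$$

For $\|x\|_2<5M$, this follows from Chebyshev's inequality. Otherwise, by the Berry–Esseen theorem, the distribution function of $W^\top x/\|x\|_2$ is within $M/\|x\|_2$ of the standard normal one. The normal density exceeds $0.24$ on $[-1,1]$, so $\Pr(|W^\top x|\le5M)\ge(2.4-2)M/\|x\|_2\ge0.4/\sqrt s$. In both cases, $\mathbb E\ell''(W^\top x)\ge c_0/\sqrt{s+1}$ with $c_0=0.4\,\ell''(10M)$.

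Use the switches $w_j$ and the notation $U,s,\Pi$ from the proof of Proposition 1. At a point supported on $U$, sign symmetry makes $\nabla^2\mathcal L$ block diagonal, and its block outside $U$ is $\mathbb E\ell''(W^\top x)\,I$. Every $x\in D$ is within $R$, in the maximum norm, of its restriction to $U$. So, uniformly on $D$ as $R\to0$,

$$\nabla^2F(x)\succeq\Big(\frac2\gamma-o(1)\Big)I+\frac{c_0}{\sqrt{s+1}}\,\Pi.$$

For $j\notin U$ we have $w_j(x)\le\pi_r(s)\le(1-s/n)^{r-1}\le(1+(r-1)s/n)^{-1}$. Hence Lemma 1 applies with $c=\rho'/\gamma$ for every positive

$$\rho'<\min_{0\le s<n}\Big(1+\frac{\gamma c_0}{2\sqrt{s+1}}\Big)\Big(1+\frac{(r-1)s}n\Big).$$

The first factor is always $1+\Omega(n^{-1/2})$. For $r\ge2$, compare $s$ with $(n/(r-1))^{2/3}$. If $s$ is smaller, the first factor is $1+\Omega(((r-1)/n)^{1/3})$. Otherwise the second factor is. ∎

### 3.3 Derivation of Proposition 3

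A rank-one term $g(x)=f(a^\top x)$ with support $T$ gains nothing from convexification when $\sum_{j\in T}z_j>1$. This is known (Atamtürk and Gómez, 2019; Wei et al., 2022), and we include a short argument.

Let $S$ be the support of $z$. For small $\varepsilon>0$, write $z=\varepsilon\mathbf 1_S+(1-\varepsilon)z'$ with $z'\in[0,1]^n$ and $\sum_{j\in T}z'_j\ge1$. Lay arcs of lengths $z'_j$ consecutively around a circle of circumference one, starting with those in $T$. The arcs covering a uniform point define a binary vector with mean $z'$ whose support always meets $T$. Let $Z$ be this vector with probability $1-\varepsilon$, and $\mathbf 1_S$ otherwise.

In each outcome, use one selected coordinate of $T$ to build $X^0$ with $a^\top X^0=a^\top x$. The vector $x-\mathbb EX^0$ is supported on $S$ and orthogonal to $a$. Adding $(x-\mathbb EX^0)/\varepsilon$ on the event of probability $\varepsilon$ gives $X$ with $\mathbb EX=x$ and $a^\top X=a^\top x$. Thus $\hat g(x,z)=g(x)$.

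*Proof of Proposition 3.* Fix $(x,z)$ and move all such terms into $h$. This leaves $\Psi(x,z)$ unchanged. Since $A$ has no zero entry, (6) with $U=\{l\}$ gives

$$\sum_{t:\,l\notin T_t}J_t\le V/\gamma. \tag{7}$$

In (a), every remaining term has $\sum_{j\in T_t}z_j\le r$. Multiplying (7) by $z_l$ and summing over $l$ gives $(\|z\|_1-r)\sum_tJ_t\le\|z\|_1V/\gamma$.

In (b), a remaining term with $l\in T_t$ has $z_j=0$ on the rest of $T_t$, so $J_t=0$. Hence (7) bounds the whole sum $\sum_t J_t$.

For (c), choose $R,\varepsilon>0$ such that $\nabla^2F(x)\succeq(2\rho'/\gamma+\varepsilon)I$ for $\|x\|_\infty<R$. This is possible because $\nabla^2F(0)=(2\kappa/\gamma)I$. Take $N\ge\kappa n$ vectors $u_1,\dots,u_N$, any $n$ of which are linearly independent. Scale them up until $\|x\|_\infty\ge R$ implies that fewer than $n$ of them satisfy $|u_i^\top x|<1$.

Let $\psi$ be a cutoff as before that vanishes outside $(-1,1)$, and put $w_j(x)=\frac1N\sum_i\psi(u_i^\top x)$ for every $j$. For $\|x\|_\infty\ge R$ we have $w_j(x)\le1/\kappa$ and $\nabla^2F(x)\succeq(2/\gamma)I$. After decreasing $\varepsilon$, condition (4) holds everywhere with $c=\rho'/\gamma$. The terms from Lemma 1 depend only on $x_j$ and $u_i^\top x$. ∎

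## 4. Screening Results

We now apply these limits to screening. A relaxation *removes* feature $j$ from (REG) if

$$\inf\{\Psi(x,z)+\mu\|z\|_1:\ (x,z)\in\mathcal P,\ z_j=1\}>\eta_R. \tag{8}$$

The rule of Deza and Atamtürk compares a dual lower bound on this infimum, for $\Psi=\Phi_1$, with an upper bound on $\eta_R$. Thus (8) is the strongest test of that kind.

### 4.1 Results on Arbitrary Data

Let $M=\infty$ and let $\rho$ be as in Proposition 1. Since $V/\gamma\le\Phi_1$, a decomposition of order $r$ raises the conic bound of either model by a factor of at most $\rho$. For (REG) there is also an additive estimate.

Put $\sigma=\sqrt{\mu\gamma}$. In the conic relaxation, the best value of a free indicator is $z_j=\min\{1,|x_j|/\sigma\}$. Eliminating it leaves the convex penalty

$$\phi(u)=\begin{cases}2\sigma|u|/\gamma,&|u|\le\sigma,\\ u^2/\gamma+\mu,&|u|\ge\sigma.\end{cases}$$

Some optimal solution has at most $m$ fractional indicators, by a standard argument (compare Yi and Li, 2026). If there are more, their columns have a null vector. The objective is locally linear along it, hence constant, and we move along it until one indicator becomes integral. At such a solution, $V/\gamma=\mu\sum_jz_j(1-z_j)\le\mu m/4$.

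Hence a decomposition of order $r$ raises the root bound, and each infimum in (8), by at most

$$(\rho-1)\,\mu m/4.$$

The genomic instance of Deza and Atamtürk has $n=22{,}883$ and $m=107$. For dense data of this size, convexifying arbitrary terms in ten variables gains less than $0.011\mu$, about one percent of the penalty for a single feature.

### 4.2 Results on Orthogonal Data

On the test design, the multiplier is also the screening threshold. Let $N\ge d$ be an integer and $\beta=\sqrt{d/n}\,/N$. Take $2N$ copies of each row $a$, and label exactly $N(1+\beta a^\top\mathbf 1)$ of them positive. Then $A^\top y/m=\beta\mathbf 1$. Set $\mu=\gamma\beta^2/(16\theta)$, so that $\theta$ measures the strength of a feature relative to its penalty.

**Proposition 4 (Screening Threshold).** *Let $M=\infty$, $n\ge2$ and $0<\theta<\kappa$, and let $\rho$ be given by (1). For all sufficiently large $N$, the unique optimal solution of (REG) is $x=0$, and:*

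*(a) if $\theta<\rho$, some decomposition of order $r$ removes every feature;*

*(b) if $\theta\ge\rho+2\kappa/\sqrt{n-1}$, no decomposition of order $r$ removes any feature;*

*(c) some decomposition with terms of rank at most two removes every feature.*

*Proof of Proposition 4.* For (a), use the construction of Section 3.1 with $\theta<\rho'<\rho$. For (c), use that of Section 3.3 with $\theta<\rho'<\kappa$. In both cases $\tau$ does not depend on $N$. For large $N$, Lemma 1(ii) gives

$$\Psi+\mu\|z\|_1\ge\log2+\mu(1-\theta/\rho')\|z\|_1.$$

As $F(0)=\log2$, this proves (a) and (c). The case (c) also shows that $x=0$ is the unique optimum.

For (b), use $\mathcal L(x)\le\log2-\frac\beta2\mathbf 1^\top x+\frac18\|x\|_2^2$. Set $z_j=1$ and $x_j=0$. For $l\ne j$, set

$$z_l=\zeta:=\frac{\theta-\rho}{2(\kappa-\rho)},\qquad x_l=\frac{\zeta\gamma\beta}{4\theta}.$$

At this point, Proposition 1 gives

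$$\Psi+\mu\|z\|_1-\log2\le\mu+(n-1)\frac\mu\theta\big[(\kappa-\rho)\zeta^2-(\theta-\rho)\zeta\big]\le\mu\Big(1-\frac{(n-1)(\theta-\rho)^2}{4\kappa^2}\Big)\le0.$$

So (8) fails for every $j$. ∎

### 4.3 Results on Synthetic Data

The synthetic experiments of Deza and Atamtürk for (REG) use independent Gaussian features, of which a tenth influence the labels. Their largest speed-ups occur at $m=2n$, where $\mu m\in\{1/2,1\}$. We scale this setting up. In the next proposition, (REG) includes the constraint $x\in D$, which changes nothing if $M$ is a valid bound.

**Proposition 5 (Gaussian Data).** *Fix $\gamma,\nu>0$ and $C>1$. Let $m=\lceil Cn\rceil$ and $\mu=\nu/m$, and let $M=M_n\in(0,\infty]$ satisfy $M\sqrt n\to\infty$. Let $A$ have independent standard normal entries. Suppose that a fixed set of at least $n/2$ columns is independent of the labels and the other columns jointly. Then there is $c>0$ such that, with probability tending to one:*

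*(a) no decomposition of order at most $c\min\{1,M^2\}\,n$ removes any feature from (REG);*

*(b) every branch-and-bound tree that solves (REG) by branching on indicators and bounding with such decompositions has at least $2^{\lfloor cn\rfloor}$ nodes.*

*In (b), the decomposition may be chosen anew at each node, after deleting the columns fixed to zero. If $M=\infty$, rank-one terms of any support may also be used in (a) and (b).*

*Proof of Proposition 5.* We show that the integrality gap is at least of order $\mu n$, and that decompositions close only a small part of it. Constants depend only on $\gamma,\nu,C$.

For large $n$ we have $\sigma<M$. The conic bound is then $\eta_{CR}=\min_DP$, where $P(x)=\mathcal L(x)+\sum_j\phi(x_j)$. Let $(x^*,z^*)$ attain it. Since $\phi(u)\ge u^2/\gamma$, every $x$ with $P(x)\le\log2$ lies in the ball $\mathcal B=\{\|x\|_2^2\le\gamma\}$. This includes all minimizers below.

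*Step 1: curvature.* For a standard Gaussian $m'\times n$ matrix with $m'\ge n$, all singular values lie in $[\sqrt{m'}-\sqrt n-u,\ \sqrt{m'}+\sqrt n+u]$ with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek, 2001). Apply this with a union bound over sets of rows, and apply Hoeffding's inequality to each row. For a small constant $\varepsilon>0$, the following event $\mathcal E$ has probability tending to one:

- $\|A\|\le2\sqrt m$;
- every set of at least $(1-\varepsilon)m$ rows has least singular value at least $\varepsilon\sqrt m$;
- no entry is zero, and each row has at least $n/2$ entries of absolute value at least $1/2$.

On $\mathcal E$, for $x\in\mathcal B$, at most $\varepsilon m$ rows have $|A_ix|>K:=2\sqrt{\gamma/\varepsilon}$. Hence $\nabla^2\mathcal L\succeq\lambda I$ on $\mathcal B$ with $\lambda=\varepsilon^2\ell''(K)$. Also, $\nabla^2\mathcal L\preceq I$ everywhere.

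*Step 2: fractional indicators.* Let $j$ be one of the independent columns, and let $x^{(j)}$ minimize $P$ on $D$ subject to $x_j=0$. Given $y$ and the other columns,

$$\partial_j\mathcal L(x^{(j)})=-\frac1m\sum_i\frac{y_iA_{ij}}{1+\exp(y_iA_ix^{(j)})}$$

is a centered Gaussian. If the matrix of the other columns has norm at most $2\sqrt m$, its variance lies between $(1-\varepsilon)(1+e^K)^{-2}/m$ and $1/m$. Since $\sigma=\sqrt{\gamma\nu/m}$, the event

$$\delta:=|\partial_j\mathcal L(x^{(j)})|-2\sigma/\gamma\ \in\ [\lambda\sigma/8,\ \lambda\sigma/4]$$

then has conditional probability at least a constant $c_1>0$.

Suppose that this event and $\mathcal E$ both hold. Moving coordinate $j$ by $\delta$ in the descent direction shows that $P(x^*)\le P(x^{(j)})-\delta^2/2$. On the other hand, strong convexity, the optimality of $x^{(j)}$ and the bound $\phi(u)\ge2\sigma|u|/\gamma$ give

$$P(x^*)\ge P(x^{(j)})-\delta|x_j^*|+\tfrac\lambda2|x_j^*|^2.$$

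Thus $\delta/2\le|x^*_j|\le2\delta/\lambda$, and so $z_j^*\in[\lambda/16,1/2]$.

*Step 3: the gap.* Let $x^\circ$ solve (REG). On $\mathcal E$,

$$\eta_R-\eta_{CR}\ge\frac\lambda2\|x^\circ-x^*\|_2^2+\frac1\gamma\sum_{j:\,x_j^\circ\ne0}(\sigma-|x^\circ_j|)_+^2.$$

Every $j$ with $z_j^*\in[\lambda/16,1/2]$ contributes at least $c_2\mu$, for a constant $c_2>0$. The first term supplies this if $x_j^\circ=0$ or $|x_j^\circ|\ge3\sigma/4$, and the second term supplies it otherwise.

Let $\mathcal G$ consist of the labels and the columns outside the independent set. By Step 2,

$$\mathbb E[\eta_R-\eta_{CR}\mid\mathcal G]\ge c_2\mu\,\frac n2\,\big(c_1-2\Pr(\mathcal E^c\mid\mathcal G)\big),$$

and $\Pr(\mathcal E^c\mid\mathcal G)\to0$ in probability. Both optimal values are minima over $\mathcal B\cap D$ of functions that are $\sqrt{\gamma/m}$-Lipschitz in $A$ for the Frobenius norm. The Gaussian Poincaré inequality bounds the conditional variance of their difference by $4\gamma/m$. Since $\mu n\to\nu/C$, there is $c_3>0$ such that, with probability tending to one,

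$$\eta_R-\eta_{CR}\ge c_3\mu n. \tag{9}$$

*Step 4: node bounds.* Assume $\mathcal E$ and (9). Call $j$ *light* if $z_j^*<1$. For light $j$, optimality gives $-x^*_j\,\partial_j\mathcal L(x^*)=\phi(x_j^*)$. Setting any set $S$ of light coordinates to zero therefore raises $P$ by at most

$$\frac12\sum_{j\in S}|x_j^*|^2\le\frac{\gamma\mu}2\sum_{j\in S}z_j^*.$$

Doing this for all light coordinates gives an integral solution, so (9) implies $\|z^*\|_1\ge2c_3n/\gamma$.

Consider a node that fixes at most $cn$ light indicators, in either direction, and fixes other indicators only to one. Impose these values on $(x^*,z^*)$, setting $x_j=0$ where $z_j=0$. Raising a light indicator to one costs at most $\mu$. The resulting point satisfies

$$\Phi_1+\mu\|z\|_1\le\eta_{CR}+(1+\gamma)c\mu n,\qquad V/\gamma\le\mu n/4,\qquad\|z\|_1\ge(2c_3/\gamma-c)n.$$

If $M=\infty$, Proposition 3(a) bounds the multiplier at this point by $1+O(c)$. If $M<\infty$, apply Proposition 2 to the remaining columns of $A/2$, which replaces $\gamma$ by $4\gamma$ and $M$ by $2M$. For $c\le1/4$ we may take $a=1/4$ and $d\ge n/4$. Then $\omega^2=O(1/(\min\{1,M^2\}n))$, and the multiplier is $1+O(c^{1/3})$.

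In both cases the node bound is at most $\eta_{CR}+O(c^{1/3})\mu n$. For small $c$, this is below $\eta_R$ by (9), so the node cannot be closed.

The node that fixes only $z_j=1$ is of this kind, which proves (a). For (b), walk down from the root. Take either branch at a light indicator, and the branch $z_j=1$ at any other. The walk meets no closed node through its first $\lfloor cn\rfloor$ light branchings, and different choices reach different nodes. ∎

In particular, the rule of Deza and Atamtürk removes no feature in this regime. The statement is asymptotic and its constants are small, so it is consistent with their results at $n=500$.

## 5. Conclusion

We have determined how much convexification by decomposition can strengthen the conic relaxation behind safe screening for $\ell_0$–$\ell_2$ logistic regression. On dense data, terms in $o(n)$ variables give a vanishing gain in the multiplier, with or without fixed big-$M$ bounds. The upper bounds hold on every instance that meets their hypotheses, while the matching examples use small coefficients.

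The limits do not cover nonconvex terms, Euclidean-ball constraints, or reformulations based on optimality conditions (Xu et al., 2026). Within convex decompositions, Proposition 3 shows that dense terms of rank two already escape them. Whether such terms have a practical conic form is open.
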